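\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}

\newcommand{\ov}[2]{\pi^{#1}_{#2}}
\newcommand{\vx}{\vec{x}}
\newcommand{\IAV}{\mathit{IAV}}
\newcommand{\el}{\mathbf{EL}}
\newcommand{\wl}{\mathbf{WL}}

\title{Guarantees for Continuous Thiele's Rules via a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Continuous Thiele's Rule} divides a budget among $m$ alternatives by
maximizing $\sum_i f(\pi^i)$, where $\pi^i$ is the overlap of the outcome with
agent $i$'s ideal division. Wagner and Meir stated three guarantees in terms of
the \emph{Inequality Aversion} $\IAV_f=-tf''/f'$. We give a short,
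self-contained proof of their \emph{Average Fair Share} theorem: if
$0<\lambda\le\IAV_f\le1$, every $\alpha$-cohesive group has average satisfaction
at least $\alpha^{1/\lambda}$. The proof compares the outcome with one other
allocation through a standard first-order inequality. The same inequality gives
their egalitarian bound for $\IAV_f\ge\lambda$. Their welfare bound for
$\IAV_f\le\lambda$, as stated in 2024, is false. We replace it by the exact worst
case over all such rules and all profiles, for each $m\ge2$ and $\lambda>0$.
\end{abstract}

\section{Introduction}

In distribution aggregation, each member of a community proposes a way to split
a public resource among several uses, and a rule turns the proposals into one
split that all must share. Wagner and Meir \cite{WM} studied the rules that
maximize the sum of a concave function $f$ of the agents' satisfactions, and
named them \emph{Continuous Thiele's Rules} (CTRs). This note simplifies the
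analysis of these rules.

\subsection{Preference Modeling}
As in \cite{WM}, satisfaction is measured by the \emph{overlap} utilities of Goel
et al.\ \cite{Goel}: an agent who proposes $x^i$ values the outcome $x$ at
$\sum_j\min(x^i_j,x_j)$. This function has a kink wherever $x_j=x^i_j$, so an
analysis that treats the alternatives one by one must keep track of left and
right derivatives. We never differentiate the overlap, and the kinks play no role.

\subsection{Fairness and Welfare Demands}
The more concave $f$ is, the more the rule cares about poorly served agents.
Three theorems in \cite{WM} quantify this through the \emph{Inequality Aversion}
$\IAV_f$. They concern utilitarian welfare (Theorem~7 there), \emph{Average Fair
Share}, or \textbf{AFS} (Theorem~9), and egalitarian welfare (Theorem~12). We
regard the second as the main one, since it contains the headline result that the
Nash Product Rule, $f=\ln$, satisfies \textbf{AFS}. We nevertheless treat all
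three.

\subsubsection{Contribution}
Our one tool is the observation that the outcome $x$ of a CTR also maximizes a
\emph{weighted sum} of satisfactions (Lemma~\ref{lem:tangent}).

\begin{itemize}
\item \textbf{Average Fair Share} ($0<\lambda\le\IAV_f\le1$).
Theorem~\ref{thm:afs} is the statement of \cite{WM} at full strength. The original
proof introduces one-sided marginal contributions of the alternatives and a
condition (MRS) that compares them in pairs. It then uses double counting and
averaging to find an alternative from which money can be taken cheaply. We take
money from all alternatives proportionally, and none of these steps is needed.
We also avoid an appeal to convexity of $f'$, which the hypotheses do not imply.

\item \textbf{Egalitarian loss} ($\IAV_f\ge\lambda>0$).
Theorem~\ref{thm:el} is again the full statement of \cite{WM}. We keep their idea
of comparing $x$ with a maxmin allocation, but need no directional derivatives of
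the satisfactions.

\item \textbf{Welfare loss} ($\IAV_f\le\lambda$).
The bound stated in \cite{WM} cannot be proved, because it fails for $m=65$ and
$\lambda=1/6$ (Example~\ref{ex:single}). Theorem~\ref{thm:wl} gives the best
possible bound in terms of $m$ and $\lambda$. It therefore implies the original
bound for every pair $(m,\lambda)$ for which that bound is valid.
\end{itemize}

\subsection{Related Work}
Theorem numbers from \cite{WM}, and our comments on its proofs, refer to the arXiv
text of August 2024. We have not checked them against the later workshop version
\cite{WM25}.

Lemma~\ref{lem:tangent} is the usual first-order condition of concave
maximization, written in terms of utilities. It is known as proportional fairness
for $f=\ln$ \cite{Kelly}, and appears for power functions in \cite{MW}. The
closest predecessor of our \textbf{AFS} proof is due to Aziz, Bogomolnaia and
Moulin \cite{ABM}. They introduced the axiom for dichotomous preferences, where
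utilities are linear, and derived it for the Nash rule from the first-order
condition and an inequality between means. We show that an argument of this shape
is enough for overlap utilities and for all $f$ covered by the theorem. Moving a
short way toward a coalition's proposal is also a familiar device in work on the
approximate core; see, e.g., \cite{PV}.

On the welfare side, Bertsimas, Farias and Trichakis \cite{BFT} use the
first-order condition to bound the loss of power functions in terms of the number
of agents. Michorzewski, Peters and Skowron \cite{MPS} give bounds in terms of $m$
for approval preferences, including for rules between the utilitarian and the Nash
rule. For overlap utilities, Cembrano et al.\ \cite{CFSU} show that
$2/(\sqrt m+1)$ is the largest share of the optimal welfare that can be
guaranteed by a rule that is proportional on single-minded profiles. This is the
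value of our guarantee at $\lambda=1$, and Example~\ref{ex:single} uses the kind
of profile that is customary for such lower bounds.

\section{Preliminaries}
We follow the notation of \cite{WM}. There are $n\ge2$ agents and $m\ge2$
alternatives. For $y\in\mathbb R^m_+$ write $|y|=\sum_jy_j$. Vectors are compared
coordinatewise, $\cap$ is the coordinatewise minimum, and $e_j$ is the $j$th unit
vector. The set of \emph{allocations} is
$\Delta^m=\{y\in\mathbb R^m_+:|y|=1\}$. A \emph{profile} $\vx=(x^1,\dots,x^n)$
lists one ideal allocation per agent, and is \emph{single-minded} if all of them
are unit vectors. Agent $i$'s \emph{satisfaction} with $y$ is
\[
\ov{i}{y}:=|x^i\cap y|=\sum_j\min(x^i_j,y_j)\in[0,1],
\]
a concave function of $y$. Since $\min(a,b)\ge ab$ for $a,b\in[0,1]$,
\begin{equation}\label{eq:inner}
\ov{i}{y}\ge\sum_jx^i_jy_j .
\end{equation}
In particular, the uniform allocation gives every agent at least $1/m$.

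\subsection{Properties of Allocations}
We judge an allocation $x$ in three ways.
\begin{itemize}
\item \emph{Average Fair Share.} A group $s\subseteq[n]$ is
\emph{$\alpha$-cohesive} if $0<\alpha\le|s|/n$ and
$\left|\bigcap_{i\in s}x^i\right|\ge\alpha$. \textbf{AFS} demands, for all
$\alpha$, that each such group have average satisfaction at least $\alpha$.
\item \emph{Egalitarian loss.}
$\el(x):=1-\min_i\ov{i}{x}\big/\max_{y\in\Delta^m}\min_i\ov{i}{y}$.
\item \emph{Welfare loss.} $\wl(x):=1-W(x)\big/\max_{y\in\Delta^m}W(y)$, where
$W(y):=\sum_i\ov{i}{y}$.
\end{itemize}

\section{Continuous Thiele's Rules}
Throughout, $f$ is increasing, strictly concave and twice differentiable on
$(0,1]$. We define $f(0)$ and $f'(0)$ as limits, possibly infinite, so that
$f=\ln$ is included. The function $f'$ is decreasing, and positive on $[0,1)$.

\begin{definition}[\cite{WM}]
The \textbf{Continuous Thiele's Rule} $T_f$ selects an allocation
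\[
T_f(\vx)\in\arg\max_{y\in\Delta^m}\sum_if(\ov{i}{y}).
\]
\end{definition}

\subsection{Optimal allocations}
Given the outcome $x=T_f(\vx)$, we call $w_i:=f'(\ov{i}{x})\ge0$ the
\emph{weight} of agent $i$. Our guarantees use the optimality of $x$ only through
the next lemma.

\begin{lemma}\label{lem:tangent}
Let $x=T_f(\vx)$. Then all weights are finite, and
\[
\sum_iw_i\ov{i}{y}\le\sum_iw_i\ov{i}{x}\qquad\forall y\in\Delta^m .
\]
\end{lemma}
\begin{proof}
For $t\in[0,1]$ let $g(t)=\sum_if\big((1-t)\ov{i}{x}+t\ov{i}{y}\big)$.
Satisfaction is concave and $f$ is increasing, so $g(t)$ is at most the objective
value of the allocation $(1-t)x+ty$, and hence at most $g(0)$. Thus the right
derivative satisfies
\[
0\ge g'(0)=\sum_iw_i(\ov{i}{y}-\ov{i}{x}).
\]
To see that all quantities here are finite, first take $y$ uniform. Then
$g(0)\ge g(1)>-\infty$. An infinite weight, which requires
$\ov{i}{x}=0<\ov{i}{y}$, would give $g'(0)=+\infty$, contrary to $g(t)\le g(0)$.
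\end{proof}

\section{Fairness vs.\ Welfare}
From now on $\lambda>0$.

\begin{definition}[Inequality Aversion]
For $t\in(0,1)$, let $\IAV_f(t):=-tf''(t)/f'(t)$.\footnote{The displayed
definition in \cite{WM} has $f'$ and $f''$ interchanged. The formula here is the
relative risk aversion that the text describes and that its proofs use.}
A bound on $\IAV_f$ is meant to hold for all such $t$.
\end{definition}

The next lemma is essentially Lemma~5 of \cite{WM}. We include its proof.

\begin{lemma}\label{lem:iav}
On $(0,1]$, the function $t^\lambda f'(t)$ is non-decreasing if
$\IAV_f\le\lambda$, and non-increasing if $\IAV_f\ge\lambda$. In the first case
$f'(1)>0$. In the second, every agent has positive satisfaction in $T_f(\vx)$.
\end{lemma}
\begin{proof}
Its derivative on $(0,1)$ is $t^{\lambda-1}f'(t)\big(\lambda-\IAV_f(t)\big)$.
So in the first case $f'(1)\ge2^{-\lambda}f'(1/2)>0$. In the second
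$f'(0)=\infty$, whereas all weights are finite.
\end{proof}

The three subsections below are independent of one another.

\subsection{Approximate AFS}
If a cohesive group does not get everything that it agrees on, we shrink the whole
budget and spend the savings on something that all its members want.

\begin{theorem}[$\lambda$-AFS]\label{thm:afs}
Let $x=T_f(\vx)$, where $0<\lambda\le\IAV_f\le1$. Then every $\alpha$-cohesive
group $s$ satisfies
\[
\frac1{|s|}\sum_{i\in s}\ov{i}{x}\ge\alpha^{1/\lambda}.
\]
In particular, the Nash Product Rule, for which $\IAV_f=1$, satisfies
\textbf{\emph{AFS}}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:iav} we may scale $f$ so that $f'(1)=1$, and then
$t^{-\lambda}\le f'(t)\le t^{-1}$ on $(0,1]$.

Let $z=\bigcap_{i\in s}x^i$. If $z\le x$, each member of $s$ has satisfaction at
least $|z|\ge\alpha\ge\alpha^{1/\lambda}$. Otherwise pick $j$ with
$\varepsilon:=z_j-x_j>0$, and let $y=(1-\varepsilon)x+\varepsilon e_j$.
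Shrinking $x$ leaves each agent $i$ at least $(1-\varepsilon)\ov{i}{x}$. Each
member of $s$ then gains the entire added $\varepsilon$, because $y_j\le z_j$.
Lemma~\ref{lem:tangent} therefore gives
$\varepsilon\sum_{i\in s}w_i\le\varepsilon\sum_iw_i\ov{i}{x}$, and so
\[
\sum_{i\in s}(\ov{i}{x})^{-\lambda}\ \le\ \sum_{i\in s}w_i\ \le\
\sum_{i=1}^nw_i\ov{i}{x}\ \le\ n\ \le\ \frac{|s|}{\alpha}.
\]
As $t^{-\lambda}$ is convex, the average satisfaction $\bar\pi$ of $s$ obeys
$\bar\pi^{-\lambda}\le1/\alpha$.
\end{proof}

Jensen's inequality is applied here to $t^{-\lambda}$, whereas \cite{WM} applies
it to $f'$, which need not be convex. For instance,
$f'(t)=t^{-1/2}e^{-t^6/12}$ has $\IAV_f(t)=(1+t^6)/2\in[\frac12,1]$, but
$f'''(1)=-f'(1)<0$.

\subsection{Egalitarian Loss}
Here we compare the outcome with a maxmin allocation.

\begin{theorem}\label{thm:el}
Let $x=T_f(\vx)$, where $\IAV_f\ge\lambda>0$. Then
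\[
\el(x)\le\max_{\omega\in[0,1]}\min\left(m\omega,\
1-\Big(\frac{\omega}{n-1}\Big)^{1/\lambda}\right).
\]
\end{theorem}
\begin{proof}
Let $a=\min_i\ov{i}{x}>0$, let $b\ge1/m$ be the maxmin satisfaction, and let
$\omega=b-a$. We may assume $\omega>0$. Lemma~\ref{lem:tangent} for a maxmin
allocation gives $\sum_iw_i(\ov{i}{x}-b)\ge0$. One term of this sum equals
$-\omega f'(a)$. Every other term is at most $f'(b)$, since a positive term has
$w_i\le f'(b)$. By Lemma~\ref{lem:iav},
\[
\frac{\omega}{n-1}\le\frac{f'(b)}{f'(a)}\le\Big(\frac ab\Big)^\lambda .
\]
Hence $\el(x)=\omega/b=1-a/b$ is at most both $m\omega$ and
$1-(\omega/(n-1))^{1/\lambda}$.
\end{proof}

\subsection{Welfare Loss}
Theorem~7 of \cite{WM} asserts that $\IAV_f\le\lambda$ implies
\begin{equation}\label{eq:claim}
\wl(x)\le\frac{\lambda m^\lambda}{\lambda m^\lambda+\lambda+1}.
\end{equation}
The following example refutes this and points to the correct bound.

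\begin{example}\label{ex:single}
Let $f'(t)=t^{-\lambda}$, and fix integers $N\ge K\ge1$. Suppose that $N$ agents
propose $e_1$ and that $K$ agents propose $e_j$ for each $j\ge2$. Put
$q=(K/N)^{1/\lambda}$. The objective $Nf(x_1)+K\sum_{j\ge2}f(x_j)$ is strictly
concave, and its partial derivatives agree at
\[
x=\frac{(1,q,\dots,q)}{1+(m-1)q},
\]
so this is the outcome. The optimal welfare is $N$, and hence
\begin{equation}\label{eq:example}
1-\wl(x)=\frac{1+(m-1)q^{1+\lambda}}{1+(m-1)q}.
\end{equation}
Now take $\lambda=1/6$, $m=65$, $N=2$ and $K=1$. Then $q=1/64$ and $\wl(x)=1/4$,
but the right side of \eqref{eq:claim} is
$65^{1/6}/(65^{1/6}+7)<0.23$.\footnote{The infinite slope of $f$ at $0$ is not to
blame. Replacing $f$ on $[0,\frac1{256}]$ by its second-order Taylor polynomial at
$\frac1{256}$ preserves both the outcome and the bound $\IAV_f\le\frac16$.}
\end{example}

The step that fails in \cite{WM} bounds a sum of terms $(1-x_j^\lambda)x_j$ by
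$\frac{\lambda}{\lambda+1}$ times the sum of the $x_j$, which is wrong when the
$x_j$ are small. We now show that Example~\ref{ex:single} describes the worst case.

\begin{definition}
For $m\ge2$ and $\lambda>0$, let
\[
\rho(m,\lambda):=\min_{q\in[0,1]}\frac{1+(m-1)q^{1+\lambda}}{1+(m-1)q}\ \in(0,1].
\]
\end{definition}

\begin{theorem}\label{thm:wl}
Let $x=T_f(\vx)$, where $\IAV_f\le\lambda$. Then
\[
\wl(x)\le1-\rho(m,\lambda).
\]
For each $m$ and $\lambda$, no smaller bound holds for all $n$, even for
$f'(t)=t^{-\lambda}$ and single-minded profiles.
\end{theorem}
\begin{proof}
Sharpness follows from \eqref{eq:example}, since the numbers $(K/N)^{1/\lambda}$
are dense in $[0,1]$.

For the bound, fix $y\in\Delta^m$ and write $\rho=\rho(m,\lambda)$,
$u_i=\ov{i}{x}$, $v_i=\ov{i}{y}$ and $M=\sum_iw_iu_i$. By \eqref{eq:inner}, the
complementary allocation $\bar y_j=(1-y_j)/(m-1)$ satisfies
$v_i+(m-1)\ov{i}{\bar y}\ge1$. So Lemma~\ref{lem:tangent} for $y$ and $\bar y$
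gives
\begin{equation}\label{eq:two}
\sum_iw_iv_i\le M,\qquad\sum_iw_i(1-v_i)\le(m-1)M .
\end{equation}
The weights are positive by Lemma~\ref{lem:iav}, so $M>0$.

Any two agents $i,k$ satisfy
\begin{align}
(w_i-w_k)(u_i-u_k)&\le0,\label{eq:mono}\\
\rho\,w_iu_i&\le w_ku_i+\frac{1-\rho}{m-1}\,w_iu_k.\label{eq:pair}
\end{align}
Indeed, \eqref{eq:mono} holds because $f'$ decreases, and so does \eqref{eq:pair}
when $u_i\ge u_k$. Otherwise $u_i=qu_k$ with $0\le q<1$, and
$w_k\ge q^\lambda w_i$ by Lemma~\ref{lem:iav}. Then \eqref{eq:pair} follows from
$\rho q\le q^{1+\lambda}+\frac{1-\rho}{m-1}$, which holds by the definition of
$\rho$.

Multiply \eqref{eq:mono} by $\rho v_iv_k/2$ and \eqref{eq:pair} by $(1-v_i)v_k$,
and sum each over all ordered pairs $(i,k)$. Using \eqref{eq:two}, we get
\begin{align*}
\rho W(y)\sum_iv_iw_iu_i&\le\rho M\sum_iv_iu_i,\\
\rho W(y)\sum_i(1-v_i)w_iu_i&\le M\sum_i(1-v_i)u_i+(1-\rho)M\sum_kv_ku_k .
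\end{align*}
These add up to $\rho\,W(y)M\le M\,W(x)$.
\end{proof}

\begin{corollary}[Size of the guarantee]
For all $m\ge2$ and $\lambda>0$,
\[
m^{-\lambda/(1+\lambda)}\le\rho(m,\lambda)\le2m^{-\lambda/(1+\lambda)},
\qquad\text{and}\qquad\rho(m,1)=\frac2{\sqrt m+1}.
\]
\end{corollary}
\begin{proof}
Let $A\ge1$ and $B$ be the numerator and denominator in the definition of $\rho$.
H\"older's inequality gives
$B\le m^{\lambda/(1+\lambda)}A^{1/(1+\lambda)}\le m^{\lambda/(1+\lambda)}A$.
At $q=m^{-1/(1+\lambda)}$ we have $A\le2$ and
$B\ge mq=m^{\lambda/(1+\lambda)}$. For $\lambda=1$,
\[
A-\frac{2B}{\sqrt m+1}=(m-1)\Big(q-\frac1{\sqrt m+1}\Big)^2.\qedhere
\]
\end{proof}

\section{Discussion}
Each guarantee came from testing Lemma~\ref{lem:tangent} on a suitable
allocation: a step toward one alternative for \textbf{AFS}, a maxmin allocation
for the egalitarian loss, and an allocation together with its complement for the
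welfare loss.

The qualitative picture of \cite{WM} survives the correction of the welfare bound,
since for fixed $m$ the loss still vanishes as $\lambda\to0$. Wagner and Meir also
conjectured that single-minded profiles are the worst ones. Theorem~\ref{thm:wl}
confirms this for the welfare loss, when the worst case is taken over all $n$ and
all $f$ with $\IAV_f\le\lambda$. We do not settle the corresponding question for
the egalitarian loss.

\begin{thebibliography}{10}

\bibitem{ABM}
H.~Aziz, A.~Bogomolnaia, and H.~Moulin.
Fair mixing: the case of dichotomous preferences.
In \emph{Proceedings of the ACM Conference on Economics and Computation}, pages
753--781, 2019.

\bibitem{BFT}
D.~Bertsimas, V.~F. Farias, and N.~Trichakis.
On the efficiency-fairness trade-off.
\emph{Management Science}, 58(12), 2012.

\bibitem{CFSU}
J.~Cembrano, R.~Freeman, U.~Schmidt-Kraepelin, and M.~Utke.
Social welfare in budget aggregation.
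arXiv:2602.23027, 2026.

\bibitem{Goel}
A.~Goel, A.~K. Krishnaswamy, S.~Sakshuwong, and T.~Aitamurto.
Knapsack voting for participatory budgeting.
\emph{ACM Transactions on Economics and Computation}, 7(2), 2019.

\bibitem{Kelly}
F.~Kelly.
Charging and rate control for elastic traffic.
\emph{European Transactions on Telecommunications}, 8(1), 1997.

\bibitem{MPS}
M.~Michorzewski, D.~Peters, and P.~Skowron.
Price of fairness in budget division and probabilistic social choice.
In \emph{Proceedings of the 34th AAAI Conference on Artificial Intelligence}, 2020.

\bibitem{MW}
J.~Mo and J.~Walrand.
Fair end-to-end window-based congestion control.
\emph{IEEE/ACM Transactions on Networking}, 8(5), 2000.

\bibitem{PV}
S.~Pyne and P.~Verma.
Approximating the core: algorithms, hardness, and applications to pluralistic
alignment.
arXiv:2612.10875, 2026.

\bibitem{WM}
J.~Wagner and R.~Meir.
Distribution aggregation via continuous Thiele's rules.
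arXiv:2408.01054, August 2024.

\bibitem{WM25}
J.~Wagner and R.~Meir.
Budget division via continuous Thiele's rules.
In \emph{International Workshop on Computational Social Choice (COMSOC)}, 2025.

\end{thebibliography}

\end{document}
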